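# Port Thresholds for Competitive Charging Station Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the number of charging ports affects the existence of a pure-strategy pricing equilibrium in the charging station game of Yuan, Huang and Zhang. We assume a common electricity cost, unregulated prices, and waiting times proportional to those of an M/M/k queue. We first place two stations on opposite sides of the midpoint of a road. Identical, symmetrically placed eight-port stations have an equilibrium at any positive distance, given a suitable load and a large enough weight on waiting. If both stations have at least nine ports, there is no equilibrium when their distance is below an absolute positive fraction of the road length, whatever the load, charging rates and cost weights. For stations with at least $k$ ports, the critical fraction is $\frac12-\sqrt{\ln k/(2k)}+O(k^{-1/2})$. We then place $n$ stations at one site. The largest number of ports that all of them can have in a market with an equilibrium is $8$ for $n=2$, and is $2n^2(\ln n+O(\ln\ln n))$ as $n\to\infty$.

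## I. Introduction

The driver of a plug-in electric vehicle (PEV) compares charging stations by price, distance and waiting time. Yuan, Huang and Zhang [1] modeled the resulting competition as a two-stage game between two multi-port stations on a road. They solved the drivers' stage and gave sufficient conditions for a pricing equilibrium. These conditions concern best response functions, so they do not show which physical markets have an equilibrium.

Queues affect this issue in two opposite ways. They discourage *undercutting*, since a station that attracts its rival's customers lengthens its own queue. They also encourage *overpricing*, since a station that sends customers away lengthens its rival's queue and can charge more to those who remain. The number of ports determines the shape of the waiting time, and hence the balance between these effects. This leads to two questions.

- How close can two stations with $k$ ports be and still have a pricing equilibrium?
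- How many competitors does a site need before stations with $k$ ports can have a pricing equilibrium?

We answer them for pure strategies, a common electricity cost and unregulated prices. For the first question, the stations lie on opposite sides of the midpoint of the road. The contributions are the following.

- *A threshold at nine ports:* Eight-port stations can have an equilibrium at arbitrarily small distances (Theorem 1). Stations with nine or more ports cannot, even if their port counts and charging technologies differ (Theorem 2).
- *The critical spacing:* As the number of ports grows, the least distance compatible with an equilibrium tends to half of the road. We determine the leading correction, including its constant (Theorem 3).
- *The number of competitors:* For $n$ stations at one site, the port threshold is asymptotic to $2n^2\ln n$ (Theorem 4).

Section II reviews earlier work, and Section III sets up the game. Sections IV to VI state the results, Section VII illustrates them numerically, and Section VIII concludes. The proofs are in the appendices.

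## II. Related Work

### A. Pricing of congested services

Luski [2] and Chen and Wan [3] studied price competition between single-server queues. Bodas and Manjunath [4] allowed general delay functions and took demand as the decision variable, a standard device that we also use. Allon and Gurvich [5] analyzed competing many-server providers through approximate equilibria.

For parallel links, Acemoglu and Ozdaglar [6] and Harks, Schröder and Vermeulen [7] proved existence under linear or affine delays. They also gave examples of nonexistence under other convex delays. The incentive to overprice against a rival with limited capacity goes back to Edgeworth [8].

### B. Hotelling game model

Without queues, the game is Hotelling's. D'Aspremont, Gabszewicz and Thisse [9] showed that two distinct, symmetrically placed sellers have a pure pricing equilibrium exactly when they are at least half of the road apart.

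The closest result to ours is due to Ahlin and Ahlin [10], who added a linear congestion cost. They proved that, for any locations on opposite sides of the midpoint, a unique pure equilibrium exists once congestion is costly enough relative to travel.

### C. Summary

This work goes beyond these results in two ways.

1. It determines how far the stabilizing effect in [10] extends to multi-server queues. At small distances the effect can survive with eight ports, but not with nine. With many ports, the distance requirement of [9] returns, however much drivers dislike waiting.
2. Its nonexistence results hold uniformly over loads, charging rates and cost weights, and each is accompanied by a construction showing that the port threshold or asymptotic rate is sharp.

## III. Problem Formulation and Game Model

We use the model of [1]. PEVs arise on a road $[-L,L]$ at rate $\lambda$ per unit length, and each buys $d$ units of energy from one station. Station $i\in\{1,2\}$ is located at $x_i$ and has $k_i$ ports. Its charging time has mean $1/\mu_i$ and variance $\sigma_i^2$. Total capacity exceeds demand, that is, $k_1\mu_1+k_2\mu_2>2L\lambda$.

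Throughout Sections III to V we assume the following.

- The locations satisfy $-L<x_1\le 0\le x_2<L$. The *spacing* $\delta=(x_2-x_1)/(2L)$ is positive.
- Both stations pay the same unit electricity cost $c$.
- Each price $p_i$ may be any number in $[c,\infty)$. Proposition 1 treats price caps.

For a utilization $\rho\in(0,1)$, define the Erlang delay probability $C_k$ and the function $W_k$ by

$$
\frac1{C_k(\rho)}=1+(1-\rho)\sum_{l=1}^k b_l\rho^{-l},\qquad b_l=\prod_{h=0}^{l-1}\Big(1-\frac hk\Big),\qquad W_k(\rho)=\frac{C_k(\rho)}{1-\rho}. \tag{1}
$$

Set $W_k(0)=0$, and $W_k(\rho)=\infty$ for $\rho\ge1$. The waiting time formula of [1] can be written as

$$
q_i=\frac{\mu_i\sigma_i^2+1/\mu_i}{2k_i}\,W_{k_i}(\rho).
$$

It is exact for exponential charging times, and we take it as the definition of $q_i$ otherwise. Its elasticity is denoted by $\eta_k(\rho)=\rho W_k'(\rho)/W_k(\rho)$.

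### A. Station selection in Stage II

A PEV at $x$ chooses a station minimizing $k_l|x-x_i|+k_qq_i+k_pd\,p_i$, where the three weights are positive. Divide this cost by $k_pd$ and rescale the road to length one. Travel then costs $t=2Lk_l/(k_pd)$ per unit length. If station $i$ serves a share $z$ of the PEVs, waiting there costs

$$
w_i(z)=\kappa_iW_{k_i}(\nu_iz),\qquad \nu_i=\frac{2L\lambda}{k_i\mu_i},\qquad \kappa_i=\frac{k_q(\mu_i\sigma_i^2+1/\mu_i)}{2k_ik_pd}.
$$

Write $\{i,j\}=\{1,2\}$. Let $\ell_j$ be the rescaled distance from station $j$ to its own end of the road, so that $\ell_j\le\frac12\le\ell_j+\delta$. Put $T=t\delta$ and

$$
\tau_j(z)=t\big(|z-\ell_j|-|z-\ell_j-\delta|\big),\qquad g_j(z)=\tau_j(z)+w_j(z)-w_i(1-z).
$$

The function $\tau_j$ rises from $-T$ to $T$ with slope $2t$ on $[\ell_j,\ell_j+\delta]$, and is constant on either side. The function $g_j$ is continuous and strictly increasing where it is finite, and $g_j(z)=-g_i(1-z)$.

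The value $g_j(z)$ is the discount that station $j$ must offer to attract the share $z$. In this notation, the selection equilibrium of [1] gives station $j$ the share $s_j$ that solves

$$
g_j(s_j)=p_i-p_j .
$$

The share is $0$ if $p_i-p_j\le g_j(0)$, and $1$ if $p_i-p_j\ge g_j(1)$.

### B. Pricing in Stage I

Let $m_i=p_i-c$ be the margin of station $i$. Up to a positive factor and a fixed cost, its profit is $m_is_i$.

**Definition 1.** A *pricing equilibrium* is a pure-strategy Nash equilibrium of the game with strategies $m_i\ge0$ and payoffs $m_is_i$.

We use the following elementary restatement of this definition.

**Lemma 1.** *The pricing equilibria are exactly the pairs $(m_1,m_2)=(Ms_1,Ms_2)$, with $M,s_1,s_2>0$ and $s_1+s_2=1$, such that*

$$
g_j(z)\le M\Big(\frac{s_i^2}{1-z}-s_j\Big)\qquad\text{for all } z\in(0,1),\ j=1,2. \tag{2}
$$

*At such a pair the shares are $s_1$ and $s_2$. Moreover, $g_j(s_j)=M(s_i-s_j)$, and $g_j$ is differentiable at $s_j$ with derivative $M$.*

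**Proposition 1.** *A market has a pricing equilibrium if and only if the game with prices restricted to $[c,p_{\max}]$ has a pure equilibrium for arbitrarily large values of $p_{\max}$.*

Both statements are proved in Appendix A. By Proposition 1, our two-station nonexistence results persist under every sufficiently high price cap.

Our constructions use identical stations with $x_1=-x_2$. Write $w=w_1=w_2$, $\theta=w'(1/2)$ and $z=(1+u)/2$. Then $g_1=g_2$ is odd in $u$. By Lemma 1, the common margin $t+\theta$ is an equilibrium if

$$
\frac{(t+\theta)u}{1+u}\ \le\ t\min(u,\delta)+w\Big(\frac{1+u}2\Big)-w\Big(\frac{1-u}2\Big)\ \le\ \frac{(t+\theta)u}{1-u}
\qquad (0\le u<1). \tag{3}
$$

The left inequality rules out undercutting, and the right one rules out overpricing.

## IV. Pricing Equilibria of Nearby Stations

### A. Eight ports

With eight ports, queues can deter undercutting without making overpricing profitable.

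**Theorem 1.** *Consider two identical eight-port stations with $x_1=-x_2$ and any spacing $\delta\in(0,1)$. Suppose that an equal split of the PEVs gives each station utilization $0.4$ and waiting time $\bar q$. If*

$$
k_q\bar q\ \ge\ \frac{k_lL}{2\delta},
$$

*then a pricing equilibrium exists.*

Appendix C contains the proof. It uses the properties of $W_k$ collected in Appendix B.

### B. Nine or more ports

Ignore travel for a moment, and suppose that two identical stations split the market equally. Their margins are set by the slope of the waiting cost. If one of them raises its price until it keeps a fifth of the market, its rival's load grows by the factor $1.6$. Apart from a small term, this deviation pays when $W_k(1.6\rho)>3\rho W_k'(\rho)$. From nine ports on, this inequality holds at every load.

**Lemma 2.** *For every $k\ge9$ and $\rho\in(0,1)$,*

$$
\eta_k(\rho)\ge6.3\qquad\text{and}\qquad W_k(1.6\rho)\ge3.06\,\rho W_k'(\rho).
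$$

Lemma 2 is proved in Appendix D. The gap between $3.06$ and $3$ is enough to absorb any asymmetry between the stations, as well as a small spacing.

**Theorem 2.** *There is an absolute constant $\delta_*>0$ with the following property. Under the assumptions of Section III, no market with $k_1,k_2\ge9$ and $\delta<\delta_*$ has a pricing equilibrium.*

The proof is in Appendix E. The constant does not depend on the port counts, the arrival rate, the charging time distributions or the cost weights. We do not determine its best value.

## V. The Critical Spacing

**Definition 2.** The *critical spacing* $\delta_k$ is the infimum of $\delta$ over all markets of Section III that have $k_1,k_2\ge k$ and a pricing equilibrium.

**Theorem 3.** *We have $\delta_k=0$ for $k\le8$ and $\delta_k>0$ for $k\ge9$. As $k\to\infty$,*

$$
\delta_k=\frac12-\sqrt{\frac{\ln k}{2k}}+O\Big(\frac1{\sqrt k}\Big).
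$$

The proof is in Appendix F, and its idea is as follows. The waiting cost of a large station rises abruptly. If it rises too early, the rival overprices. In equilibrium, the station with the smaller share must therefore be able to serve all but a fraction of about $\sqrt{2\ln k/k}$ of the market with negligible waiting. Its queue thus does little to stop it from undercutting.

## VI. Multiple Stations at One Site

Now let $n\ge2$ independently owned stations share one site, so that travel does not affect the drivers' choices. The stations may differ in $k_i$, $\mu_i$ and $\sigma_i$. They have a common electricity cost and unregulated prices, and their total capacity exceeds demand.

In Stage II there is a common level $P$ such that $m_i+w_i(s_i)=P$ if $s_i>0$, and $m_i\ge P$ otherwise. Let $K(n)$ be the largest $k$ for which some such market, with at least $k$ ports at every station, has a pricing equilibrium.

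**Theorem 4.** *$K(n)$ is finite for every $n\ge2$, and $K(2)=8$. As $n\to\infty$,*

$$
K(n)=2n^2\big(\ln n+O(\ln\ln n)\big).
$$

Appendix G gives the proof. Equivalently, the least number of stations with at least $k$ ports that can have an equilibrium at one site is asymptotic to $\sqrt{k/\ln k}$. In our construction, any $n-1$ of the stations have barely enough capacity to serve the whole market.

## VII. Numerical Results

Table I illustrates the threshold for two identical stations at one site, each at utilization $0.4$. Both start at the margin given by the first-order condition. One then raises its price until its share is $0.2$. The entries are evaluated from (1).

*Table I. Effect of overpricing on the deviating station.*

| Ports $k$ | 2 | 8 | 9 | 12 |
|---|---|---|---|---|
| Elasticity $\eta_k(0.4)$ | 2.38 | 6.12 | 6.72 | 8.53 |
| New margin / old margin | 1.74 | 2.37 | 2.58 | 3.52 |
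| New profit / old profit | 0.69 | 0.95 | 1.03 | 1.41 |

With two ports, the number used in the simulations of [1], this deviation is far from profitable. It loses about 5% with eight ports and gains about 3% with nine.

## VIII. Conclusion

Under a common electricity cost and unregulated prices, the number of ports limits where pure pricing equilibria can exist. For two stations on opposite sides of the midpoint, nine ports each force a positive minimum spacing, and this minimum tends to half of the road. At a single site, $n$ competitors raise the port threshold to about $2n^2\ln n$. Open questions include the exact value of $\delta_9$, the effect of unequal electricity costs or elastic demand, and the form of mixed equilibria beyond the thresholds.

## Appendix A: Proofs of Lemma 1 and Proposition 1

### A. Lemma 1

Since $g_j(0)<0$, station $j$ attracts a positive share with a small positive margin, whatever its rival does. Hence both margins and both shares are positive at an equilibrium, and $g_j(s_j)=m_i-m_j$.

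Station $i$ leaves the share $z$ to its rival by choosing the margin $m_j+g_j(z)$. A pair with positive shares is therefore an equilibrium exactly when

$$
(1-z)\big(m_j+g_j(z)\big)\le s_im_i\qquad (0<z<1,\ j=1,2). \tag{4}
$$

This also covers the boundary cases. If the required margin is negative, (4) is automatic. If $g_j(z)=+\infty$, station $i$ keeps a share of at least $1-z$ at every price, so there is no equilibrium. A deviation that takes the whole market is covered by letting $z\to0$.

Using $g_j(z)=-g_i(1-z)$, the two inequalities in (4) become

$$
m_i-\frac{s_jm_j}{z}\le g_j(z)\le\frac{s_im_i}{1-z}-m_j .
$$

The two bounds are smooth and agree at $z=s_j$. Their slopes there must agree, so $m_j/s_j=m_i/s_i=:M$. This gives (2), and squeezing gives $g_j'(s_j)=M$.

Conversely, evaluate (2) at $z=s_j$ and add over $j$. Both sides sum to zero, so both inequalities are equalities. The margins $Ms_1,Ms_2$ thus induce the shares $s_1,s_2$, and (4) holds. ∎

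### B. Proposition 1

An equilibrium remains one under any cap above its prices. For the converse, take equilibria for a sequence of caps tending to infinity. Shares are continuous in the margins. If a subsequence of the margin pairs is bounded, it therefore has a limit point that is a pricing equilibrium.

Otherwise, we may pass to a subsequence and relabel so that $m_1\ge m_2$ and $m_1\to\infty$. Let $\bar s_j=\min(1,1/\nu_j)$. Then $s_j\le\bar s_j$ and $\bar s_1+\bar s_2>1$. Station 2 can secure any fixed share below $\bar s_2$ by undercutting $m_1$ by a constant. Hence $m_2s_2\ge(\bar s_2-o(1))m_1$, which forces $s_2\to\bar s_2$ and $m_2/m_1\to1$. The same argument now gives $s_1\to\bar s_1$, contradicting $s_1+s_2=1$. ∎

## Appendix B: Properties of the Waiting Time

We collect standard facts about the Erlang formula and some simple consequences. The index $k$ is omitted.

**Convexity.** Put $b_{k+1}=0$ and $\pi_l=b_l-b_{l+1}=lb_l/k$. The numbers $\pi_l$ form a probability distribution with mean $\sum_l b_l$. Rearranging (1) gives

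$$
\frac1{C(\rho)}=\sum_{l=1}^k\pi_l\rho^{-l}. \tag{5}
$$

Thus $C$ increases from $0$ to $1$. We use one published result: $C(\rho)$ is convex on $(0,1)$ (Lee and Cohen [11]). It follows that $W$ is convex, and that $(1-C)/(1-\rho)$ is nondecreasing and at least $1$.

**Elasticity.** Let $S=\sum_l b_l\rho^{-l}$. By (5), $\rho S'=-k/C$. Differentiating (1) gives

$$
\frac{\rho C'}{C}=k(1-\rho)+\frac{\rho(1-C)}{1-\rho},\qquad
\eta(\rho)=k(1-\rho)+\frac{\rho(2-C)}{1-\rho}. \tag{6}
$$

In particular,

$$
\max\{ky,\ 2\sqrt k-1\}\le\eta(1-y)\le ky+2/y. \tag{7}
$$

**Tail bounds.** For $0<y\le1/2$,

$$
e^{ky^2/2}\le\frac1{C(1-y)}\le1+3y\sqrt k\,e^{ky^2/2+ky^3}. \tag{8}
$$

The first bound follows by integrating $C'/C\ge k(1-\rho)$. For the second, combine $S\le k!\,e^{k\rho}/(k\rho)^k$ with $k!\le3\sqrt k\,(k/e)^k$ and $-y-\ln(1-y)\le y^2/2+y^3$.

**Comparison with a power.** Fix $0<\rho_0\le1-\sqrt{2/k}$, and define

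$$
\gamma=\eta(\rho_0),\qquad f(u)=\frac{W(\rho_0(1+u))}{W(\rho_0)},\qquad
\hat\eta(\rho)=k(1-\rho)+\frac{\rho(2-C(\rho_0))}{1-\rho}.
$$

The function $\hat\eta$ is convex, and it decreases up to $1-\sqrt{2/k}$. By (6), $\eta\ge\hat\eta\ge\gamma$ to the left of $\rho_0$, and $\eta\le\hat\eta$ to its right. Suppose that $\rho_1=\rho_0(1+u_1)\in[\rho_0,1)$ satisfies $\hat\eta(\rho_1)\le\gamma$. Then $\eta\le\gamma$ on $[\rho_0,\rho_1]$, and integration gives

$$
f(u)\le(1+u)^\gamma\qquad(-1\le u\le u_1). \tag{9}
$$

The hypothesis on $\rho_1$ holds in particular when $\rho_1\le1-\sqrt{2/k}$.

## Appendix C: Proof of Theorem 1

Take $k=8$ and $\rho_0=0.4$ in Appendix B. Then $1/C(0.4)=54.069\ldots$ and $6.12<\gamma<6.125$. Let $H(u)=(f(u)-f(-u))/(2\gamma)$. We will prove

$$
\Big(1+\frac u3\Big)\frac u{1+u}\le H(u)\le\frac u{1-u}\qquad(0\le u<1). \tag{10}
$$

This implies the theorem. The middle term of (3) equals $t\min(u,\delta)+\theta H(u)$. So (10) gives the right inequality of (3), and also the left one for $u\le\delta$. By hypothesis, $t/\theta=Lk_l/(\gamma k_q\bar q)\le\delta/3$. For $u\ge\delta$ we therefore have $\theta(1+u/3)\ge\theta+t$, which gives the remaining case.

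### A. Preliminary bounds

Since $\hat\eta(0.56)<6.07<\gamma$, inequality (9) holds with $u_1=0.4$. Next,

$$
\eta(\rho)+6\rho=8+\rho\Big(\frac1{1-\rho}+\frac{1-C}{1-\rho}-2\Big)
$$

is nondecreasing. Integrating from $0.4$ gives $\ln f(u)\ge\gamma\ln(1+u)-2.4\,(u-\ln(1+u))$ for $|u|<1$. Hence, for $0\le u<1$,

$$
f(u)\ge(1+u)^\gamma(1-1.2u^2),\qquad f(-u)\ge(1-u)^\gamma-1.2u^2. \tag{11}
$$

Define

$$
G_\alpha(u)=\frac{(1+u)^\alpha-(1-u)^\alpha}{2\alpha}=\frac12\int_{-u}^u(1+v)^{\alpha-1}\,dv .
$$

This function is convex in $\alpha$, and Jensen's inequality gives $G_\gamma(u)\ge u$. Also,

$$
G_6=u+\tfrac{10}3u^3+u^5\ \le\ G_7=u+5u^3+3u^5+\tfrac17u^7 .
$$

### B. Upper bound in (10)

For $u\le0.4$ we have $G_\gamma\le\frac78G_6+\frac18G_7\le u+3.75u^3$. By (9) and (11), $H(u)\le u+0.1u^2+3.75u^3$. This is at most $u/(1-u)$, because $(0.1+3.75u)(1-u)\le0.96$ on $[0,0.4]$.

For $u\ge0.4$ it suffices to prove $f(u)\le R(u):=12.24u/(1-u)$. Evaluating (1) gives the following values.

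| Node $u$ | 0.4 | 0.5 | 0.6 | 0.75 | 1 |
|---|---|---|---|---|---|
| $f(u)$, rounded up | 7.51 | 11.32 | 16.72 | 29.27 | 74.24 |
| $R(u)$ | 8.16 | 12.24 | 18.36 | 36.72 | $\infty$ |
| Tangent to $R$ at the previous node, rounded down | – | 11.56 | 17.13 | 29.83 | 85.68 |

On each interval between nodes, the tangent to $R$ at the left endpoint exceeds $f$ at both endpoints. Since $f$ and $R$ are convex, this tangent lies between them on the whole interval.

### C. Lower bound in (10)

For $u\le0.3$ we have $(1+u)^\gamma<5$. So (9) and (11) give $H(u)\ge u-u^2/2$. This suffices, since $(1-u/2)(1+u)\ge1+u/3$ in this range.

For $u\ge0.3$, note that (11) gives $f(0.3)>4.3$. Convexity then gives $f(u)\ge1+11u$. As $f(-u)\le1$, we get $H(u)\ge0.89u$, whereas $(1+u/3)/(1+u)<0.85$. ∎

## Appendix D: Proof of Lemma 2

The sum $\sum_l b_l$ increases with $k$ and equals $3.458\ldots$ for $k=9$. For $k\ge9$, Jensen's inequality in (5) and the weighted AM–GM inequality give

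$$
C(\rho)\le\rho^{3.45}\le0.55\rho^3+0.45\rho^4 .
$$

With $Q_k=k(1-\rho)^2+2\rho$, equation (6) now yields

$$
k(1-\rho)+\frac\rho{1-\rho}+\rho+\rho^2+\rho^3+0.45\rho^4\ \le\ \eta_k(\rho)\ \le\ \frac{Q_k}{1-\rho}. \tag{12}
$$

The left side increases with $k$ and is convex in $\rho$. For $k=9$ and $\rho=0.575$, its value exceeds $6.322$ and its derivative lies in $(0,0.021)$. Its tangent line at that point shows that $\eta_k\ge6.3$.

The second claim is trivial for $\rho\ge5/8$, so let $\rho<5/8$. Integrate the lower bound in (12) against $d\rho/\rho$ from $\rho$ to $1.6\rho$, and use the upper bound at $\rho$. This gives

$$
\ln\frac{W_k(1.6\rho)}{\rho W_k'(\rho)}\ge\Phi_k(\rho):=k(\ln1.6-0.6\rho)+B(\rho)+\ln\frac{(1-\rho)^2}{(1-1.6\rho)Q_k},
$$

where $B(\rho)=0.6\rho+0.78\rho^2+1.032\rho^3+0.62478\rho^4$.

Treating $k\ge9$ as a real variable, we have

$$
\frac{\partial\Phi_k}{\partial k}=\ln1.6-0.6\rho-\frac1{k+2\rho/(1-\rho)^2}.
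$$

This is at least $0.17-1/9>0$ for $\rho\le1/2$, and at least $0.095-1/13>0$ otherwise. It is therefore enough to treat $k=9$. Direct calculation gives

$$
\Phi_9(0.4)=1.12063\ldots,\qquad \Phi_9'(0.4)=-0.23136\ldots,
$$

$$
\Phi_9''=B''+\Big[\frac{2.56}{(1-1.6\rho)^2}-\frac2{(1-\rho)^2}\Big]+\frac{18Q_9-68}{Q_9^2}.
$$

Both $B''$ and the bracket are positive and increasing.

On $(0,0.4]$ we have $Q_9\ge4.04$, so $\Phi_9$ is convex there. Its derivative at $0.4$ is negative, and hence $\Phi_9\ge\Phi_9(0.4)$ on this interval.

On $[0.4,5/8)$ we have $Q_9>2.5$, and the three terms exceed $5$, $14$ and $-4$, respectively. Thus $\Phi_9''>15$, and

$$
\Phi_9\ge1.1206-\frac{0.232^2}{30}>1.1188>\ln3.06=1.11841\ldots\qquad ∎
$$

## Appendix E: Proof of Theorem 2

### A. Two types of equilibria

Consider any pricing equilibrium. Dividing $t,\kappa_1,\kappa_2$ by $M$, we may assume $M=1$. Reflecting the road if necessary, we may assume $s_1\ge s_2$. By (2), both $w_j$ are finite on $[0,1)$. Put $\theta_j=w_j'(s_j)$.

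By Lemma 1, $s_1$ is not a kink of $\tau_1$. Since $s_1\ge1/2\ge\ell_1$, there are two possibilities.

- *Inner equilibrium:* $\ell_1<s_1<\ell_1+\delta$, and $2t+\theta_1+\theta_2=1$.
- *Outer equilibrium:* $s_1>\ell_1+\delta$, and $\theta_1+\theta_2=1$.

At an outer equilibrium $\tau_2(s_2)=-T$, so the identity $g_2(s_2)=s_1-s_2$ gives

$$
s_1-s_2+T\le w_2(s_2)=\frac{s_2\theta_2}{\eta_{k_2}(\nu_2s_2)}. \tag{13}
$$

From now on let $k_1,k_2\ge9$. Lemma 2 gives, for $0<z<1$ and $0\le\alpha\le1$,

$$
w_j(\alpha z)\le\frac{\alpha^{6.3}}{6.3}\,zw_j'(z),\qquad w_j(1.6z)\ge3.06\,zw_j'(z). \tag{14}
$$

### B. Outer equilibria

We show that there is no outer equilibrium when $\delta\le0.2$. Let $r=s_1/s_2$. By (13),

$$
0\le r-1\le\theta_2/6.3 . \tag{15}
$$

Thus $r<1.16$ and $0.74<1.6s_j<0.86$, so $\tau_j(1.6s_j)=T\ge0$. The first bound in (14) gives

$$
\frac{w_i(1-1.6s_j)}{s_j}=\frac{w_i(s_i-0.6s_j)}{s_j}\le\frac{1.16}{6.3}\Big(1-\frac{0.6}{1.16}\Big)^{6.3}\theta_i\le0.002\,\theta_i .
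$$

Let $\phi(r)=r^2/(r-0.6)-1$. Apply (2) at $z=1.6s_j$, divide by $s_j$, and use the second bound in (14). We obtain

$$
3.06\,\theta_2\le\phi(r)+0.002\,\theta_1,\qquad 3.06\,\theta_1\le\phi(1/r)+0.002\,\theta_2. \tag{16}
$$

The function $\phi$ decreases on $[1,1.2]$. If $r\ge1.075$, then (15) gives $3.06\,\theta_2>1.445$, while $\phi(r)+0.002<1.435$. This contradicts (16), so $r<1.075$.

Adding the two inequalities in (16) gives $\phi(r)+\phi(1/r)\ge3.058$. However,

$$
\phi(r)+\phi(1/r)=r-1.4+\frac{0.36}{r-0.6}+\frac1{r(1-0.6r)}
$$

is convex on $[1,1.075]$, and its endpoint values are $3$ and $3.0532\ldots$. This is a contradiction.

### C. Inner equilibria

Let $h=\sqrt\delta$ be small. All constants implied by $O(\cdot)$ here are absolute. At an inner equilibrium, $|s_j-\frac12|\le h^2$ and $2T\le h^2$.

Apply (2) to $g_i$ at $s_i-h$, and then use convexity of the waiting costs. This gives

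$$
\frac{hs_j}{s_j+h}\le g_j(s_j+h)-g_j(s_j)\le2T+h\,w_j'(s_j+h)+h\theta_i .
$$

Hence $w_j'(s_j+h)\ge1-\theta_i-O(h)$. Put $z_j=1.6(s_j+h)=0.8+O(h)$. By (14),

$$
w_j(z_j)\ge1.53(1-\theta_i)-O(h).
$$

For small $h$ we have $1-z_j\le s_i/2$, so (14) also gives $w_i(1-z_j)\le0.002$. Now (2) at $z_j$ yields

$$
w_j(z_j)\le\frac{1/4}{0.2}-\frac12+0.002+O(h)=0.752+O(h).
$$

Add over $j$ and use $\theta_1+\theta_2\le1$. We get $1.53\le1.504+O(h)$. Thus $h$ is bounded below by an absolute positive constant. ∎

## Appendix F: Proof of Theorem 3

The first sentence follows from Theorems 1 and 2. Below, $k$ is large.

### A. Lower bound

Take an equilibrium with $k_1,k_2\ge k$, normalized as in Appendix E-A. Since $w_2$ is finite on $[0,1)$, we have $\nu_2\le1$. Put $y=k^{-1/2}$ and $v=\sqrt{2\ln k/k}$.

The function $g_2(z)-w_2(z)$ is increasing. At $z=s_2$ it equals $s_1-s_2-w_2(s_2)$. This is at least $-s_2$, because $w_2(s_2)\le s_2\theta_2\le s_2$. So (2) for $j=2$ at $z=1-y$ gives

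$$
w_2(1-y)\le s_1^2/y\le\sqrt k .
$$

By (6) and $\nu_2\le1$, we have $(\ln w_2)'(z)\ge k(1-z)$. Therefore

$$
w_2(1-v)\le\sqrt k\,e^{-k(v^2-y^2)/2}=\sqrt{e/k}.
$$

Next apply (2) for $j=1$ at $z=v$, using $g_1(v)\ge-T-w_2(1-v)$. We obtain

$$
T\ge s_1-\frac{s_2^2}{1-v}-\sqrt{\frac ek}\ \ge\ \frac12-\frac1{4(1-v)}-\sqrt{\frac ek}\ =\ \frac{1-v}4-O(k^{-1/2}).
$$

At an outer equilibrium, (13) and (7) would give $T=O(k^{-1/2})$. So the equilibrium is inner, and $2t\le1$. Hence

$$
\delta=T/t\ge2T\ge\frac12-\frac v2-O(k^{-1/2}).
$$

### B. Upper bound

Take identical $k$-port stations with $x_1=-x_2$, $\nu_i=1$ and $\kappa_i=1/40$. By (6) and (8), the functions $w$, $w'$ and $w''$ are exponentially small in $k$, uniformly on $[1/4,3/4]$. Choose

$$
t=\frac12-\theta,\qquad v_0=\sqrt{\frac{2\ln k-4\ln\ln k}{k}},\qquad \delta=\frac{1-v_0}2+\frac1k .
$$

This spacing equals $\frac12-\sqrt{\ln k/(2k)}+O(k^{-1/2})$. We verify (3), writing $g$ for its middle term.

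For $u\le\delta$, Taylor's theorem gives $g=u/2+o(1)u^2$, uniformly in $u$. The two bounds in (3) lie on opposite sides of $u/2$, at distance at least $u^2/3$. So (3) holds.

For $u\ge\delta$, put $v=(1-u)/2\le0.3$. Then $g=T+w(1-v)-w(v)$, and $(1-v_0)/4\le T\le1/4$. The right inequality of (3) holds because

$$
g\le\frac14+\frac1{40v}\le\frac1{4v}-\frac12 .
$$

The left side of (3) equals $\frac12-\frac1{4(1-v)}$, which is at most $(1-v)/4$. If $v\ge v_0$, this is at most $T\le g$.

Finally, let $v<v_0$. By (8), $1/C_k(1-v_0)=O(k/\ln^{3/2}k)$. Hence

$$
\frac{w(1-v_0)}{v_0}=\frac{C_k(1-v_0)}{40v_0^2}\longrightarrow\infty .
$$

It follows that $g\ge T+w(1-v_0)-w(1/2)\ge1/4$, which completes the verification. ∎

## Appendix G: Proof of Theorem 4

### A. Two stations

At a single site we have $\tau_j\equiv0$, which is the case $t=0$, and Lemma 1 still holds. Inequality (10) gives (3), so $K(2)\ge8$. Every equilibrium, normalized as in Appendix E-A, satisfies $\theta_1+\theta_2=1$ and (13). The argument of Appendix E-B then gives $K(2)\le8$.

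### B. Upper bound

Let $n\ge3$, and consider an equilibrium in which every station has at least $k\ge n^2$ ports.

The level $P$ is never below the positive value it takes when all margins are zero. Every station can therefore earn a positive profit, so all margins and shares are positive. Put $a_i=1/w_i'(s_i)$ and $A=\sum_i a_i$, and let $\gamma_i$ be the elasticity of $w_i$ at $s_i$. By (7), $\gamma_i\ge n$.

We may regard station $i$ as choosing $P$. Its share then has derivative $-(A-a_i)$, and its margin is $P-w_i(s_i)$. The first-order condition is the familiar one [7, Lemma 3.3]:

$$
m_i=s_i\Big(\frac1{a_i}+\frac1{A-a_i}\Big)=\frac{s_iA}{a_i(A-a_i)}. \tag{17}
$$

Since $w_i(s_i)=s_i/(a_i\gamma_i)\le m_i/n$, we have $m_i\le P\le(1+1/n)m_i$.

Label the stations so that $a_1$ is largest. For $j\ne1$,

$$
a_1(A-a_1)-a_j(A-a_j)=(a_1-a_j)(A-a_1-a_j)\ge0 .
$$

So (17) gives $s_j\le(1+1/n)s_1$, and thus $s_1\ge1/(n+1)$. Since $A-a_j\ge a_j$, it also gives $m_j\le2s_j/a_j$. Hence

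$$
P\le3\gamma_jw_j(s_j)\qquad(j\ne1). \tag{18}
$$

Let $\epsilon=1/\ln n$ and $\zeta=(1-\epsilon)/(n+1)$. We claim that some $j\ne1$ satisfies

$$
w_j\Big(\frac{s_j}{1-\zeta}\Big)\le\frac P\epsilon . \tag{19}
$$

Suppose not, and let station 1 raise the level to $P/\epsilon$. Each rival $j$ then serves less than $s_j/(1-\zeta)$. Station 1 keeps more than $(s_1-\zeta)/(1-\zeta)\ge\epsilon s_1$, at a margin of at least $P/\epsilon-w_1(s_1)\ge m_1/\epsilon$. This deviation is profitable, which proves the claim.

Take $j$ as in (19), and let $1-y$ be its equilibrium utilization. Finiteness in (19) forces $y>\zeta$. Put $X=k_jy\zeta\ge k\zeta^2$. Integrating the bound $\eta_{k_j}(\rho)\ge k_j(1-\rho)$ gives

$$
\ln\frac{w_j(s_j/(1-\zeta))}{w_j(s_j)}\ge k_j\Big(-\ln(1-\zeta)-\frac{(1-y)\zeta}{1-\zeta}\Big)\ge k_j\Big(\frac{\zeta^2}2+(y-\zeta)\zeta\Big)\ge\frac X2 .
$$

By (7), $\gamma_j\le(X+2)/\zeta$. Together with (18) and (19), this yields

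$$
e^{X/2}\le\frac{3(X+2)}{\epsilon\zeta}.
$$

This bounds $X$ for each $n$, so $K(n)$ is finite. As $n\to\infty$, it gives $X\le2\ln n+O(\ln\ln n)$. Since $\zeta^{-2}=n^2(1+O(1/\ln n))$, we conclude that

$$
k\le X/\zeta^2\le2n^2\big(\ln n+O(\ln\ln n)\big).
$$

### C. Lower bound

Let $n$ be large, and put

$$
N=n-1,\qquad \epsilon=\frac1{\ln n},\qquad y=\frac{1+\epsilon}n,\qquad k=\big\lfloor2n^2(\ln n-3\ln\ln n)\big\rfloor .
$$

Take $n$ identical $k$-port stations whose utilization under an equal split is $\rho_0=1-y$. Normalize $w(1/n)=1$, and define $\gamma$ and $f$ as in Appendix B. By (7), $\gamma\sim2n\ln n$, so $\gamma\le N^2$ and $1/\gamma\le y/2$. Since $ky^2\to\infty$, inequality (9) gives

$$
f(u)\le e^{\gamma u}\qquad(-1\le u\le y/2).
$$

Convexity gives $f(u)\ge1+\gamma u$ for all $u\ge-1$.

Let every station choose the margin $m=\gamma(1+1/N)$. A station that deviates to the share $(1+v)/n>0$ has margin $m+f(-v/N)-f(v)$. We must therefore prove

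$$
f(v)-f(-v/N)\ge\frac{mv}{1+v}. \tag{20}
$$

*Undercutting ($v>0$).* Put $\xi=\gamma v/N$, so that $\xi^2\le\gamma v^2$. Since $1-e^{-\xi}\ge\max(0,\xi-\xi^2)$, the left side of (20) is at least

$$
\gamma v+\frac{\xi-\xi^2}{1+v}=\frac{mv+\gamma v^2-\xi^2}{1+v}\ge\frac{mv}{1+v}.
$$

*Overpricing ($v=-u$ with $0<u<1$).* Put $\xi=\gamma u/N$. We have $f(-u)\ge1-\gamma u$ and $mu/(1-u)\ge\gamma u+\xi+\gamma u^2$. So it suffices to prove

$$
f(u/N)\le1+\xi+\gamma u^2. \tag{21}
$$

If $\xi\le1$, then $u/N\le y/2$. Hence $f(u/N)\le e^\xi\le1+\xi+\xi^2$, and (21) follows from $\xi^2\le\gamma u^2$.

If $\xi>1$, then $\gamma u^2>N^2/\gamma\sim n/(2\ln n)$. On the other hand, $\rho_0(1+1/N)=1-\epsilon/N$, so

$$
f(u/N)\le f(1/N)\le\frac{yN}{\epsilon\,C_k(1-y)} .
$$

We have $ky^2/2\le\ln n-3\ln\ln n+3$, $ky^3\to0$ and $y\sqrt k=O(\sqrt{\ln n})$. By (8), the last bound is $O(n/\ln^{3/2}n)$. This proves (21) for large $n$, and hence $K(n)\ge k$. ∎
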